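# A short proof of the proportional error bound of SafEDMD

Claude

*Autonomous unpublished manuscript*

**Abstract.** SafEDMD fits a bilinear Koopman model to sampled data of a control-affine system. Its main theorem bounds the learning error by a multiple of the lifted state plus a multiple of the input. We give a short, self-contained proof for locally Lipschitz dynamics, $C^1$ observables and uniform i.i.d. samples from a compact invariant set. We require that the projected Koopman operator fixes the lifted equilibrium. The original proof uses this condition as well, and we show that it is necessary but not automatic. For bounded sampling periods and sufficiently many samples, we also obtain sharper constants. Finally, we derive the accompanying stabilization theorem by evaluating its matrix inequalities at explicit vectors, after correcting one sign and restricting to states and inputs for which the error bound holds.

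## 1 Introduction

Extended dynamic mode decomposition (EDMD; Williams et al., 2015) approximates the Koopman operator by linear regression on finitely many observables. For control-affine systems, regressions for a few constant inputs can be combined into a bilinear model (Surana, 2016; Peitz et al., 2020). Nüske et al. (2023) and Philipp et al. (2024) bound the estimation error for finite data, and Philipp et al. (2023) bound the bilinearization error in a kernel setting.

Exponential stabilization calls for a *proportional* bound, which vanishes at the equilibrium. Bold et al. (2025) and Strässer et al. (2025a) obtain such bounds from derivative data. The main result of the SafEDMD paper (Strässer et al., 2024, Thm. 3.1), cited below as [S], obtains one from sampled states. Its proof expands matrix exponentials of projected generators to second order and estimates the remainder separately at and away from the origin. It then imports the finite-data theorem of Nüske et al. (2023) and repeats the splitting for the sampling error. The later works known to us either build on this bound (e.g., Higuchi and Sato, 2026) or prove an analogue for a different surrogate, again by Taylor expansion (Strässer et al., 2025b).

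In this work, we start from the fact that the observables are bounded on the state set. Hence, every error matrix of order $\|u\|$ can be charged to the input term of the bound. Only the regression for $u=0$ remains, and its error vanishes at the origin by the block structure of the model. Our contributions, under the standing assumptions of Section 2, are as follows.

1. We prove [S, Thm. 3.1] in every case in which it is true, namely whenever the projected operator fixes the lifted equilibrium. The proof rests on Grönwall's and Markov's inequalities and uses neither generators nor earlier EDMD estimates.
2. For bounded $\Delta t$ and sufficiently many samples, the sampling term gains a factor $\Delta t$, and the term $\Delta t^2$ disappears from the state constant.
3. We give a direct proof of the controller theorem [S, Thm. 4.1], with one sign corrected and its tacit admissibility assumption stated.

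The individual tools are classical. Our switching argument is Duhamel's formula written for trajectories, as in the needle variations of optimal control. Expressing a least-squares error through the population residual is standard in statistics (Hsu et al., 2014), and second-moment bounds for EDMD appear in Nüske et al. (2023). The controller and its matrix inequalities are due to [S], building on Strässer et al. (2023). Our test vectors make explicit what [S] obtains from the dualization lemma (Scherer and Weiland, 2000).

Section 2 fixes the setting. Sections 3 and 4 state the error bound and the controller theorem, and Section 5 contains two counterexamples. The appendices give the complete proofs.

## 2 The Koopman operator and its compression to a dictionary

### 2.1 System and observables

Consider
$$\dot x=f(x)+G(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,$$
with $f$ and $G$ locally Lipschitz and $f(0)=0$. Let $\mathbb U\ni0$ be a compact input set, and put $\bar{\mathbb U}=\mathbb U\cup\{e_1,\dots,e_m\}$. Let $\mathbb X\ni0$ be a compact set of positive volume. As in [S, Sec. 2.1], $\mathbb X$ is forward invariant under the constant inputs considered, i.e., those in $\bar{\mathbb U}$.

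The lifting is $\Phi=(1,\hat\Phi)$, where $\hat\Phi\in C^1(\mathbb R^n,\mathbb R^N)$ vanishes at $0$ and has $x$ as its first $n$ components. The components of $\Phi$ form a basis of an $(N+1)$-dimensional subspace $\mathbb V\subset L^2(\mathbb X)$. We write $\mathbb E$ for the average over $x$ uniformly distributed on $\mathbb X$, so that $\Gamma=\mathbb E[\Phi\Phi^\top]\succ0$.

### 2.2 Sampled-data representation

Fix an arbitrary $T>0$ and a sampling period $\Delta t\in(0,T]$. Let $F^u(x)$ be the state reached from $x$ at time $\Delta t$ under the constant input $u$. The Koopman operator is $\mathcal K^u_{\Delta t}\varphi=\varphi\circ F^u$. With the $L^2$-orthogonal projection $P_{\mathbb V}$, its compression satisfies
$$(P_{\mathbb V}\mathcal K^u_{\Delta t}|_{\mathbb V})\Phi=K^u\Phi,\qquad K^u=\mathbb E\big[\Phi(F^u(x))\Phi(x)^\top\big]\Gamma^{-1}.\tag{1}$$
The first row of $K^u$ is $(1,0,\dots,0)$, since constants are preserved.

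In Section 3 and Appendix A, the constants $C$, $c$ and those hidden in $O(\cdot)$ depend only on $f,G,\Phi,\mathbb X,\mathbb U$ and $T$.

## 3 SafEDMD: the bilinear surrogate and its error bound

For each $\bar u\in\{0,e_1,\dots,e_m\}$, draw $d$ i.i.d. uniform points $x_j\in\mathbb X$ and record $F^{\bar u}(x_j)$. Put $\psi^0=\hat\Phi$ and $\psi^{e_i}=\Phi$, and let
$$M_d^{\bar u}\in\arg\min_M\sum_{j=1}^d\big\|\hat\Phi(F^{\bar u}(x_j))-M\psi^{\bar u}(x_j)\big\|^2,\tag{2}$$
taking the minimizer of least norm if there are several. Writing $M_d^0=A$ and $M_d^{e_i}=[\,b_i\ \ B_i\,]$, the surrogate of [S] is
$$K_d^0=\begin{bmatrix}1&0\\0&A\end{bmatrix},\qquad K_d^{e_i}=\begin{bmatrix}1&0\\b_i&B_i\end{bmatrix},\qquad K_d^u=K_d^0+\sum_{i=1}^mu_i(K_d^{e_i}-K_d^0).$$

The zero block in the first column of $K_d^0$ reflects the structure [S, Eq. (8)]. Appendix A of [S] uses the same structure for the compression $K^0$, which amounts to
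$$K^0\Phi(0)=\Phi(0).\tag{E}$$

**Theorem 3.1.** *Let the assumptions of Section 2 hold.*

*(a) Suppose that (E) holds. For every $\delta\in(0,1)$ and $d_0\in\mathbb N$, there are constants $\bar c_x,\bar c_u$ such that, for each $d\ge d_0$, with probability at least $1-\delta$,*
$$\|(K^u-K_d^u)\Phi(x)\|\le\bar c_x\|\Phi(x)-\Phi(0)\|+\bar c_u\|u\|\qquad\text{for all }x\in\mathbb X,\ u\in\mathbb U.\tag{3}$$
*Moreover, there is $C>0$ such that, whenever $\delta d_0\ge C$, one may take*
$$\bar c_x=\frac{C\Delta t}{\sqrt{\delta d_0}},\qquad \bar c_u=C\Big(\frac{\Delta t}{\sqrt{\delta d_0}}+\Delta t^2\Big).\tag{4}$$

*(b) If (E) fails, then (3) fails for all data and all constants.*

**Proof (sketch).** The map $u\mapsto K^u$ is affine up to $O(\Delta t^2\|u\|)$, and each regression has error $O(\Delta t/\sqrt{\delta d})$. Every error term except that of the regression for $u=0$ carries a factor $\|u\|$. See Appendix A for the details. ∎

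In particular, (4) gives the asymptotic rate $\bar c_x,\bar c_u=O(1/\sqrt{\delta d_0}+\Delta t^2)$ asserted in [S]. Condition (E) is not listed in the statement of [S, Thm. 3.1]. It can fail (Section 5.1), and by part (b) no proof can avoid it. It holds automatically in the following result, through which [S] applies the theorem.

**Corollary 3.2** ([S, Cor. 3.2]). *In the setting of Section 2, suppose that*
$$\|\Phi(F^u(x))-K^u\Phi(x)\|\le\tilde c_x\|\hat\Phi(x)\|+\tilde c_u\|u\|\quad\text{on }\mathbb X\times\mathbb U.$$
*Put $c_x=\bar c_x+\tilde c_x$ and $c_u=\bar c_u+\tilde c_u$. Then, for each $d\ge d_0$, with probability at least $1-\delta$,*
$$\|\Phi(F^u(x))-K_d^u\Phi(x)\|\le c_x\|\hat\Phi(x)\|+c_u\|u\|\quad\text{on }\mathbb X\times\mathbb U.\tag{5}$$

**Proof.** Since $F^0(0)=0$, the hypothesis at $(x,u)=(0,0)$ is (E). Add (3) to the hypothesis, noting that $\|\Phi(x)-\Phi(0)\|=\|\hat\Phi(x)\|$. ∎

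## 4 Controller design with closed-loop guarantees

This section is not needed for Theorem 3.1. Put $B_0=[\,b_1\ \cdots\ b_m\,]$ and $\tilde B=[\,B_1-A\ \cdots\ B_m-A\,]$. With $z=\hat\Phi(x)$, the bound (5) reads
$$\hat\Phi(F^u(x))=Az+B_0u+\tilde B(u\otimes z)+e,\qquad\|e\|\le c_x\|z\|+c_u\|u\|.\tag{6}$$
Fix symmetric matrices
$$\Pi=\begin{bmatrix}Q&s\\s^\top&r\end{bmatrix},\qquad\Pi^{-1}=\begin{bmatrix}\tilde Q&\tilde s\\\tilde s^\top&\tilde r\end{bmatrix},\qquad Q\prec0,\quad r>0,$$
where $Q\in\mathbb R^{N\times N}$. Then $\tilde Q=(Q-ss^\top/r)^{-1}$ is invertible.

The design variables are $0\prec P\in\mathbb R^{N\times N}$, $0\prec\Lambda\in\mathbb R^{m\times m}$, $L\in\mathbb R^{m\times N}$, $L_w\in\mathbb R^{m\times mN}$ and $\nu,\tau>0$. Abbreviate
$$S=I_m\otimes\tilde s,\qquad B_w=\tilde B(\Lambda\otimes I_N)+B_0L_w,\qquad\bar L=\begin{bmatrix}0_{N\times mN}\\L_w\end{bmatrix}.$$
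For $c_x,c_u>0$, the design conditions are
$$\mathcal M:=\begin{bmatrix}
P-\tau I&-B_wS&0&AP+B_0L&B_w\\
\star&\tilde r\Lambda-L_wS-S^\top L_w^\top&-S^\top\bar L^\top&L&L_w\\
\star&\star&\frac\tau2\operatorname{diag}(c_x^{-2}I_N,c_u^{-2}I_m)&\left[\begin{smallmatrix}P\\L\end{smallmatrix}\right]&\bar L\\
\star&\star&\star&P&0\\
\star&\star&\star&\star&-\Lambda\otimes\tilde Q^{-1}
\end{bmatrix}\succ0,\tag{7}$$
$$\begin{bmatrix}\nu\tilde r-1&-\nu\tilde s^\top\\-\nu\tilde s&\nu\tilde Q+P\end{bmatrix}\preceq0.\tag{8}$$
These are the conditions of [S], except that block $(3,5)$ is printed there as $-\bar L$. The two versions agree for $L_w=0$. Section 5.2 shows why we change the sign.

**Theorem 4.1.** *Let (7) and (8) hold, and put $V(z)=z^\top P^{-1}z$. Then*
$$\mu(x)=\big(I-L_w(\Lambda^{-1}\otimes\hat\Phi(x))\big)^{-1}LP^{-1}\hat\Phi(x)$$
*is well defined on $\mathcal X=\{x:V(\hat\Phi(x))\le1\}$. Suppose in addition that (5) holds and that $\mu(\mathcal X\cap\mathbb X)\subset\mathbb U$. Then $\mathcal X\cap\mathbb X$ is invariant under $x_{k+1}=F^{\mu(x_k)}(x_k)$. The origin is exponentially stable for initial states in this set, both at the sampling instants and in continuous time under sample-and-hold feedback.*

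**Proof (sketch).** Evaluating (7) at one vector gives the Lyapunov decrease wherever the quadratic form defined by $\Pi$ is nonnegative. Evaluating (8) at another shows that this region contains $\{V\le1\}$. See Appendix B. ∎

Under the hypothesis of Corollary 3.2, (5) holds with probability at least $1-\delta$. The proof in [S] applies (5) at $(x,\mu(x))$ for all $x\in\mathcal X$, and thus tacitly uses $\mathcal X\subset\mathbb X$ and $\mu(\mathcal X)\subset\mathbb U$. In that case, Theorem 4.1 gives the conclusions of [S, Thm. 4.1 and Cor. 4.2].

## 5 Examples

### 5.1 The equilibrium condition can fail

Let $\mathbb X=\mathbb U=[-1,1]$, $\Phi(x)=(1,x)$, and
$$\dot x=x^2-x+(1-x^2)u.$$
For every input, the right-hand side equals $2$ at $x=-1$ and $0$ at $x=1$. Hence, all assumptions of Section 2 hold. With $a=e^{\Delta t}$ and $b=a-1$, we have $F^0(x)=x/(a-bx)$. Since $1$ and $x$ are orthogonal,
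$$P_{\mathbb V}F^0=\int_0^1\frac{b\,y^2}{a^2-b^2y^2}\,dy+3x\int_0^1\frac{a\,y^2}{a^2-b^2y^2}\,dy .$$
The constant term is positive, so (E) and (3) fail for every $\Delta t>0$.

The proof in [S] also identifies the compression with the exponential of the compressed generator. This fails here too. The compressed generator maps $x$ to $\frac13-x$, so its exponential has slope $1/a$, whereas the slope above exceeds $1/a$. Our proof does not use this identification.

### 5.2 The sign in the matrix inequality

Take $N=m=1$, $\Pi=\operatorname{diag}(-1,1)$, and
$$A=B_0=P=\nu=1,\quad\tilde B=-\tfrac23,\quad L=-1,\quad L_w=2,\quad\Lambda=3,\quad\tau=\tfrac89,\quad c_x=c_u=\tfrac13 .$$
Then (8) holds. With $-\bar L$ in block $(3,5)$, (7) holds as well: its leading $4\times4$ part is $\operatorname{diag}(\frac19,3,4,4)$, with Schur complement $\frac16\left[\begin{smallmatrix}1&1\\1&4\end{smallmatrix}\right]\succ0$. At $z=1$, however, the feedback is $u=-3$, and (6) admits the successor $4/3$. With the printed sign, invariance of $\{V\le1\}$ therefore does not follow from the error bound.

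## 6 Conclusion and outlook

In the setting of Section 2, the proportional bound of SafEDMD holds exactly when the compression fixes the lifted equilibrium. It follows from one estimate on the flow and one on least squares. The sample points enter only through a second-moment bound, which is the step to revisit for dependent or noisy data. As in [S], the projection error remains an assumption of the closed-loop result.

## Appendix A. Proof of Theorem 3.1

### A.1 Dependence of the compression on the input

**Lemma A.1.** *For $u\in\mathbb U$,*
$$H^u:=K^u-K^0-\sum_{i=1}^mu_i(K^{e_i}-K^0)=O(\Delta t^2\|u\|).$$

**Proof.** Fix $u\in\bar{\mathbb U}$. For $s\in[0,\Delta t]$, let $\xi_s(\cdot)$ be the trajectory from $x\in\mathbb X$ whose input switches from $u$ to $0$ at time $s$. Put $z_s=\xi_s(\Delta t)$, so that $z_0=F^0(x)$ and $z_{\Delta t}=F^u(x)$. These trajectories stay in $\mathbb X$ and within $O(\Delta t)$ of $x$.

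*Moving the switch.* For $s<s'$ and $t\ge s$,
$$\xi_{s'}(t)-\xi_s(t)=\int_s^t\big(f(\xi_{s'})-f(\xi_s)\big)+\int_s^{\min(t,s')}G(\xi_{s'})u .$$
By Grönwall's inequality, this difference is $O((s'-s)\|u\|)$. Substituting the bound into the first integral gives
$$z_{s'}-z_s=(s'-s)\big(G(x)u+O(\Delta t\|u\|)\big).$$
Thus $s\mapsto z_s$ is Lipschitz, with derivative $G(x)u+O(\Delta t\|u\|)$ almost everywhere. Put $w_u=(D\Phi)\,Gu\,\Phi^\top$, a continuous matrix function of size $O(\|u\|)$ on $\mathbb X$. The chain rule and $G(x)=G(z_s)+O(\Delta t)$, $\Phi(x)=\Phi(z_s)+O(\Delta t)$ yield
$$\big(\Phi(F^u(x))-\Phi(F^0(x))\big)\Phi(x)^\top=\int_0^{\Delta t}w_u(z_s)\,ds+O(\Delta t^2\|u\|).\tag{9}$$

*Averaging.* Let $\ell$ be a common Lipschitz constant on $\mathbb X$ of the fields $f+Gv$, $v\in\bar{\mathbb U}$. By Grönwall's inequality backwards in time, the map $x\mapsto z_s$ has an $e^{\ell\Delta t}$-Lipschitz inverse, which enlarges volumes by a factor of at most $e^{n\ell\Delta t}$. Hence, $z_s\in\mathbb X$ has a density $p\le e^{n\ell\Delta t}$ with respect to the uniform distribution. As $\mathbb Ep=1$, we get $\mathbb E|p-1|=2\mathbb E(p-1)_+=O(\Delta t)$, and so
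$$\mathbb E\,w_u(z_s)=\mathbb E[p\,w_u]=\mathbb E\,w_u+O(\Delta t\|u\|).$$
Averaging (9) and using (1) gives
$$K^u-K^0=\Delta t\,(\mathbb Ew_u)\Gamma^{-1}+O(\Delta t^2\|u\|)\qquad(u\in\bar{\mathbb U}).$$
The leading term is linear in $u$, so it cancels in $H^u$. ∎

*Remark.* If one grants the exponential representation used in [S], i.e., $K^u=e^{\Delta t(J_0+J_u)}$ with fixed $J_0$ and $J_u$ linear in $u$, the argument reduces to a single line:
$$K^u-K^0=\int_0^{\Delta t}e^{(\Delta t-s)J_0}J_u\,e^{s(J_0+J_u)}\,ds=\Delta t\,J_u+O(\Delta t^2\|u\|).$$

### A.2 The regression error

Let $M^{\bar u}$ minimize $\mathbb E\|\hat\Phi(F^{\bar u}(x))-M\psi^{\bar u}(x)\|^2$, and put $\varepsilon_d=\max_{\bar u}\|M_d^{\bar u}-M^{\bar u}\|$.

**Lemma A.2.** *There is $C>0$ such that, if $\delta d\ge C$, then $\varepsilon_d\le C\Delta t/\sqrt{\delta d}$ with probability at least $1-\delta$.*

**Proof.** We suppress the index $\bar u$. The residual $\rho=\hat\Phi\circ F-M\psi$ satisfies $\mathbb E[\rho\psi^\top]=0$. Since $\hat\Phi$ is itself a linear function of $\psi$, minimality gives
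$$\mathbb E\|\rho\|^2\le\mathbb E\|\hat\Phi\circ F-\hat\Phi\|^2=O(\Delta t^2).$$
The normal equations of (2) are
$$(M_d-M)\Gamma_d=R_d,\qquad\Gamma_d=\frac1d\sum_{j}\psi(x_j)\psi(x_j)^\top,\quad R_d=\frac1d\sum_j\rho(x_j)\psi(x_j)^\top .$$
Both $\Gamma_d-\mathbb E[\psi\psi^\top]$ and $R_d$ are averages of $d$ independent centered matrices, and $\psi$ is bounded. Therefore,
$$Z=\sum_{\bar u}\Big(\|\Gamma_d-\mathbb E[\psi\psi^\top]\|_F^2+\Delta t^{-2}\|R_d\|_F^2\Big)$$
has expectation at most $c/d$ for some $c>0$. By Markov's inequality, $Z\le c/(\delta d)$ with probability at least $1-\delta$.

Let $\gamma=\lambda_{\min}(\Gamma)$, so that $\mathbb E[\psi\psi^\top]\succeq\gamma I$ for both choices of $\psi$. If $\delta d\ge4c/\gamma^2$, then on the above event all $m+1$ regressions satisfy $\Gamma_d\succeq\frac\gamma2I$, and hence
$$\|M_d-M\|\le\frac2\gamma\|R_d\|\le\frac{2\sqrt c}{\gamma}\,\frac{\Delta t}{\sqrt{\delta d}}.\qquad∎$$

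**Proof of Theorem 3.1.** (a) By definition of $P_{\mathbb V}$, the last $N$ rows of $K^{e_i}$ form $M^{e_i}$. Under (E), the projection of $\hat\Phi\circ F^0$ has no constant term, so $K^0=\operatorname{diag}(1,M^0)$. Thus, the matrices $E^{\bar u}=K^{\bar u}-K_d^{\bar u}$ have norm at most $\varepsilon_d$, and $E^0\Phi(0)=0$. From
$$K^u-K_d^u=E^0+\sum_{i=1}^mu_i(E^{e_i}-E^0)+H^u$$
and Lemma A.1, we obtain for all $x\in\mathbb X$ and $u\in\mathbb U$
$$\|(K^u-K_d^u)\Phi(x)\|\le\varepsilon_d\|\Phi(x)-\Phi(0)\|+\big(2\sqrt m\,\varepsilon_d+C\Delta t^2\big)\max_{\mathbb X}\|\Phi\|\;\|u\| .$$
If $\delta d_0\ge C$, Lemma A.2 gives (3) and (4), after enlarging $C$. Otherwise, the lemma still covers all but finitely many $d$. For each remaining $d$, the random variable $\varepsilon_d$ is finite and so has a finite $(1-\delta)$-quantile. The largest of these bounds gives constants valid for every $d\ge d_0$.

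(b) For all data, $K_d^0\Phi(0)=\Phi(0)$. Hence, (3) at $(x,u)=(0,0)$ is exactly (E). ∎

## Appendix B. Proof of Theorem 4.1

For $\zeta\in\mathbb R^N$, define $\alpha\in\mathbb R^N$ and $\beta\in\mathbb R$ by $(\alpha,-\beta)=\Pi(\zeta,1)$. Put
$$\pi(\zeta)=(\zeta,1)^\top\Pi(\zeta,1)=\alpha^\top\zeta-\beta .$$
Applying $\Pi^{-1}$ gives $\tilde Q\alpha-\beta\tilde s=\zeta$ and $\tilde s^\top\alpha-\tilde r\beta=1$, and therefore
$$\tilde r\beta^2+2\beta-\alpha^\top\tilde Q\alpha=-\pi(\zeta).\tag{10}$$

*Part I: $V(\zeta)\le1$ implies $\pi(\zeta)\ge0$.* Evaluating (8) at $(\beta,\alpha)$ gives $\nu\pi(\zeta)+\alpha^\top P\alpha\le\beta^2$. If $\pi(\zeta)=0$ and $V(\zeta)<1$, then
$$\alpha^\top P\alpha\le(\alpha^\top\zeta)^2\le(\alpha^\top P\alpha)\,V(\zeta).$$
This forces $\alpha=0$ and $\beta=0$, contradicting the invertibility of $\Pi$. So $\pi$ has no zero in the open ellipsoid $\{V<1\}$. The claim follows from $\pi(0)=r>0$ and continuity.

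*Part II: Lyapunov decrease.* Let $\pi(\zeta)\ge0$, and let $z,u,e$ satisfy
$$u=LP^{-1}z+L_w(\Lambda^{-1}\otimes\zeta)u,\qquad\|e\|\le c_x\|z\|+c_u\|u\|.$$
Put $v=\Lambda^{-1}u$ and $y=Az+B_0u+\tilde B(u\otimes\zeta)$. We evaluate (7) at $\theta=(a,b,(k_1,k_2),p,q)$, where
$$a=-P^{-1}(y+e),\quad b=\beta v,\quad k_1=-\tfrac{2c_x^2}{\tau}z,\quad k_2=-\tfrac{2c_u^2}{\tau}u,\quad p=P^{-1}z,\quad q=v\otimes\tilde Q\alpha .$$
Since $q-Sb=v\otimes\zeta$, we have
$$Lp+L_w(q-Sb)=u,\qquad(AP+B_0L)p+B_w(q-Sb)=y.$$
Multiplying out, and then using (10), gives
$$\begin{aligned}
\theta^\top\mathcal M\theta={}&a^\top(P-\tau I)a+2a^\top y+V(z)+\big(\tilde r\beta^2+2\beta-\alpha^\top\tilde Q\alpha\big)v^\top\Lambda v\\
&+\tfrac\tau2\big(c_x^{-2}\|k_1\|^2+c_u^{-2}\|k_2\|^2\big)+2k_1^\top z+2k_2^\top u\\
={}&V(z)-V(y+e)-\pi(\zeta)\,v^\top\Lambda v-\big(2a^\top e+\tau\|a\|^2\big)-\tfrac2\tau\big(c_x^2\|z\|^2+c_u^2\|u\|^2\big)\\
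\le{}&V(z)-V(y+e).
\end{aligned}$$
The last step uses $-2a^\top e-\tau\|a\|^2\le\|e\|^2/\tau\le\frac2\tau(c_x^2\|z\|^2+c_u^2\|u\|^2)$.

As $\mathcal M\succ0$ and $\theta$ contains $p$ and $k_2$, there is $\kappa\in(0,1)$, independent of $\zeta,z,u,e$, with $\theta^\top\mathcal M\theta\ge\kappa(V(z)+\|u\|^2)$. Hence,
$$V(y+e)+\kappa\|u\|^2\le(1-\kappa)V(z).\tag{11}$$

*Part III: Closed loop.* For $z=e=0$, (11) forces $u=0$. Thus $I-L_w(\Lambda^{-1}\otimes\zeta)$ is invertible, and $\mu$ is well defined on $\mathcal X$ by Part I.

For $x_k\in\mathcal X\cap\mathbb X$, take $\zeta=z=\hat\Phi(x_k)$ and $u=\mu(x_k)\in\mathbb U$. Then $x_{k+1}\in\mathbb X$, and (6) and (11) show that $V_k=V(\hat\Phi(x_k))$ satisfies
$$V_{k+1}\le(1-\kappa)V_k,\qquad\|\mu(x_k)\|^2\le V_k/\kappa .$$
This gives invariance. It also gives exponential stability at the sampling instants, because $\|x\|\le\|\hat\Phi(x)\|\le C\|x\|$ on $\mathbb X$.

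Between samples, the trajectory stays in $\mathbb X$, where $\|f(x)+G(x)u\|\le C(\|x\|+\|u\|)$. By Grönwall's inequality, $\|x(t)\|\le C'(\|x_k\|+\|\mu(x_k)\|)$ for $t\in[k\Delta t,(k+1)\Delta t]$, with $C'$ independent of $k$. This proves exponential stability in continuous time. ∎

## References

- Bold, L., Grüne, L., Schaller, M., Worthmann, K. (2025). Data-driven MPC with stability guarantees using extended dynamic mode decomposition. *IEEE Trans. Autom. Control* 70.
- Higuchi, Y., Sato, K. (2026). Contraction-based model predictive control using bilinear Koopman realizations with proportional error bounds. arXiv:2609.34844.
- Hsu, D., Kakade, S. M., Zhang, T. (2014). Random design analysis of ridge regression. *Found. Comput. Math.* 14.
- Nüske, F., Peitz, S., Philipp, F., Schaller, M., Worthmann, K. (2023). Finite-data error bounds for Koopman-based prediction and control. *J. Nonlinear Sci.* 33:14.
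- Peitz, S., Otto, S. E., Rowley, C. W. (2020). Data-driven model predictive control using interpolated Koopman generators. arXiv:2003.07094.
- Philipp, F., Schaller, M., Worthmann, K., Peitz, S., Nüske, F. (2023). Error analysis of kernel EDMD for prediction and control in the Koopman framework. arXiv:2312.10460.
- Philipp, F., Schaller, M., Boshoff, S., Peitz, S., Nüske, F., Worthmann, K. (2024). Variance representations and convergence rates for data-driven approximations of Koopman operators. arXiv:2402.02494.
- Scherer, C., Weiland, S. (2000). *Linear Matrix Inequalities in Control*. Lecture notes.
- Strässer, R., Berberich, J., Allgöwer, F. (2023). Control of bilinear systems using gain-scheduling: Stability and performance guarantees. arXiv:2304.04486.
- [S] Strässer, R., Schaller, M., Worthmann, K., Berberich, J., Allgöwer, F. (2024). SafEDMD: A Koopman-based data-driven controller design framework for nonlinear dynamical systems. arXiv:2402.03145.
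- Strässer, R., Schaller, M., Worthmann, K., Berberich, J., Allgöwer, F. (2025a). Koopman-based feedback design with stability guarantees. *IEEE Trans. Autom. Control* 70.
- Strässer, R., Schaller, M., Berberich, J., Worthmann, K., Allgöwer, F. (2025b). Kernel-based error bounds of bilinear Koopman surrogate models for nonlinear data-driven control. arXiv:2503.13407.
- Surana, A. (2016). Koopman operator based observer synthesis for control-affine nonlinear systems. *Proc. 55th IEEE Conf. Decision and Control*.
- Williams, M. O., Kevrekidis, I. G., Rowley, C. W. (2015). A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition. *J. Nonlinear Sci.* 25, 1307–1346.
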